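# A NOTE ON THE NUMBER OF TIHONOV PARAMETERS NEEDED FOR FEASIBLE MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subramanian showed that one Tihonov regularization solves a monotone linear complementarity problem to a prescribed tolerance $\delta$, with the parameter computed from a bound on the solutions. We determine the cost of doing without that bound. Consider problems of order $n\ge2$, with real data, that have a feasible point whose norm and complementarity gap are at most one. Let $0<\delta<1$.

There is a list of $n^2+n+1$ parameters, depending only on $n$ and $\delta$, that contains a successful parameter for every such problem. No list of at most $(n-2)^2/576$ parameters has this property. A geometric sequence of parameters can fail $2^{n-2}$ times in succession, whereas repeated squaring of $\delta/2$ succeeds within $O(n^2\log n)$ steps. In the worst case the largest successful parameter lies between $c_n\delta^{2^{n+1}+1}$ and $\delta^{2^{n-1}+1}$, where $c_n>0$ depends only on $n$.

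**AMS(MOS) Classification:** 90C33, 90C31, 15A23

**Keywords:** Linear complementarity, monotonicity, Tihonov regularization, lower bounds, nonnegative rank.

## SIGNIFICANCE AND EXPLANATION

When the size of a solution is unknown, it is customary to reduce the regularization parameter by a fixed factor until a stopping test is passed. For the problems above this can take exponentially many trials. A well chosen list of parameters needs only quadratically many, and that order cannot be lowered if the list is fixed in advance.

## 1. Introduction

Let $M$ be a real $n\times n$ matrix, let $q\in\Re^n$ and put $F(x)=Mx+q$. The problem $LCP(M,q)$ asks for $x\ge0$ with $F(x)\ge0$ and $\langle x,F(x)\rangle=0$. Throughout, $M$ is positive semidefinite but need not be symmetric. A point $z\ge0$ with $F(z)\ge0$ is called *feasible*, and the existence of one implies that of a solution [Eaves, 1971]. For $\varepsilon>0$, the *approximant* $x(\varepsilon)$ is the unique solution of $LCP(M+\varepsilon I,q)$. We write $w(\varepsilon)=F(x(\varepsilon))$.

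Theorem 4.1 of [Subramanian, 1985] concerns a nonempty solution set bounded in norm by $K\ge1$. It shows that every $\varepsilon<\delta/K^2$ gives
$$
\|w(\varepsilon)-w(\varepsilon)_+\|\le\delta,\qquad |\langle x(\varepsilon),w(\varepsilon)\rangle|<\delta. \tag{1.1}
$$
We say that $\varepsilon$ *succeeds* if (1.1) holds, and that it *fails* otherwise. That paper closes by suggesting that $K$ be found from an auxiliary linear program.

Since feasibility already guarantees a solution, we ask whether a bound on a feasible point can replace $K$. Let $\mathcal P_n$ be the class of problems having a feasible $z$ with
$$
\|z\|\le1,\qquad \langle z,F(z)\rangle\le1. \tag{1.2}
$$
Any problem with a known feasible point can be scaled into this class. For $\delta>1$ one parameter serves all of $\mathcal P_n$. For $0<\delta<1$ and $n\ge2$ no single parameter does, and we prove the following.

* The shortest list containing a successful parameter for each member of $\mathcal P_n$ has length $\Theta(n^2)$, uniformly in $\delta$. For $\delta<1/3$ the length is between $(1/12-o(1))n^2$ and $n^2+n+1$ (Theorem 5.1).
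* Some problems require a parameter doubly exponentially small in $n$. We determine the exponent of $\delta$ within a factor of four (Theorem 5.2).
* For fixed $\delta$ and fixed ratio, geometric reduction takes $2^n$ trials in the worst case, up to a polynomial factor. Repeated squaring of $\delta/2$ takes $O(n^2\log n)$ (Theorem 5.3).
* Deterministic rules that see $z$, $F(z)$ and the earlier pairs $x(\varepsilon),w(\varepsilon)$ need $\Theta(n)$ trials (Theorem 5.4).

The examples for the first three statements have positive definite matrices, so each satisfies the hypotheses of Subramanian's theorem. The lower bounds concern the approximants of problems with real data. They are not bounds for arbitrary algorithms or in terms of bit length.

Later quantitative work includes thresholds for exact regularization [Friedlander & Tseng, 2007], [González-Sanz & Nutz, 2024] and convergence rates under regularity conditions [Le, 2023]. Those estimates involve constants of the individual problem. The inner product in (1.1) is, up to sign, a case of Carlier's bound, whose limits are studied in [Bauschke, Singh & Wang, 2022]. Regularization paths can have exponentially many pieces [Gärtner, Jaggi & Maria, 2012], [Mairal & Yu, 2012], but a count of pieces does not say when (1.1) holds. The exponential lower bound for barrier methods in [Allamigeon et al., 2018] is similar in spirit to Theorem 5.3(a) and concerns a different path. We know of no earlier bounds depending only on $n$ and $\delta$ for the quantities studied here.

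Our examples are built from nonnegative factorizations, in the manner of [Yannakakis, 1991]. The matrix we factor records the slack in Subramanian's growth inequality. Other borrowed ideas are credited where they are used.

As to notation, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, $x_+$ the componentwise positive part and $e_i$ the $i$th unit vector. Index sets used as subscripts select subvectors and submatrices. The empty minor of a matrix equals $1$. From now on $n\ge2$ and $0<\delta<1$. Proofs end with ∎.

## 2. Residuals, gaps and pivots

**2.1 Definition.** *The residual and the gap at $\varepsilon$ are $\rho(\varepsilon)=\varepsilon\|x(\varepsilon)\|$ and $g(\varepsilon)=\varepsilon\|x(\varepsilon)\|^2$.*

Complementarity gives $w(\varepsilon)-w(\varepsilon)_+=-\varepsilon x(\varepsilon)$ and $\langle x(\varepsilon),w(\varepsilon)\rangle=-g(\varepsilon)$. Thus $\varepsilon$ succeeds exactly when $\rho(\varepsilon)\le\delta$ and $g(\varepsilon)<\delta$. Note that $\rho(\varepsilon)^2=\varepsilon g(\varepsilon)$.

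**2.2 Proposition** [Subramanian, 1985, Corollary 3.5]. *The norm $\|x(\varepsilon)\|$ is nonincreasing in $\varepsilon$, and $\rho(\varepsilon)$ is nondecreasing. The approximants of a solvable problem are bounded.*

The case $q\ge0$, excluded there, is trivial because $x(\varepsilon)=0$. It follows that $\rho$ is continuous and that
$$
g(\mu)\ge\min\{\mu/\varepsilon,\ \varepsilon/\mu\}\,g(\varepsilon)\qquad(\varepsilon,\mu>0). \tag{2.3}
$$

The next estimate is standard.

**2.4 Lemma.** *If $y\ge0$ and $u=F(y)+\varepsilon y\ge0$, then $\varepsilon\|x(\varepsilon)-y\|^2\le\langle y,u\rangle$.*

**Proof**

With $x=x(\varepsilon)$ and $v=F(x)+\varepsilon x$,
$$
\varepsilon\|x-y\|^2\le\langle x-y,v-u\rangle=\langle y,u\rangle-\langle x,u\rangle-\langle y,v\rangle\le\langle y,u\rangle. \qquad ∎
$$

**2.5 Corollary.** *Put $\varepsilon_0=\delta^2/8$. If $(M,q)\in\mathcal P_n$ and $\varepsilon\le\varepsilon_0$ fails, then $\delta\le g(\varepsilon)\le2$.*

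**Proof**

Taking $y=z$ gives $\sqrt{g(\varepsilon)}\le\sqrt{1+\varepsilon}+\sqrt\varepsilon$, so $g(\varepsilon)\le2$ for $\varepsilon\le1/8$. Hence $\rho(\varepsilon)\le\sqrt{2\varepsilon_0}<\delta$, and failure must be due to the gap. ∎

The same estimate shows why one small parameter suffices for any tolerance greater than one.

The following lemma is used for both the upper and the lower bounds. Its maximal determinant argument follows the treatment of Lagrangian subspaces in [Mehrmann & Poloni, 2012].

**2.6 Lemma.** *Let $L\subseteq\Re^n\times\Re^n$ be a linear subspace on which $\langle x,w\rangle\ge0$. There are an index set $\alpha$ and a positive semidefinite matrix $A$ with $|a_{ij}|\le2$ such that $\omega=A\xi$ for all $(x,w)\in L$. Here $(\xi,\omega)$ is obtained from $(x,w)$ by interchanging $x_i$ and $w_i$ for $i\in\alpha$. This also holds for $n=1$.*

**Proof**

On $L$ we have $\|x-w\|\le\|x+w\|$. Hence $x+w\mapsto x-w$ is a well defined linear map on a subspace. Extend it by zero on the orthogonal complement to a matrix $U$ of norm at most one. We may enlarge $L$ to
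$$
\{((I+U)p,\ (I-U)p):p\in\Re^n\},
$$
on which $\langle x,w\rangle=\|p\|^2-\|Up\|^2\ge0$.

Let $\Sigma$ be diagonal, with entries $-1$ on $\alpha$ and $1$ elsewhere. Then $\xi=(I+\Sigma U)p$ and $\omega=(I-\Sigma U)p$. The determinant of $I+\Sigma U$ is affine in each diagonal entry of $\Sigma$, so its average over all $\alpha$ is $1$. Choose $\alpha$ maximizing its absolute value and set
$$
A=(I-\Sigma U)(I+\Sigma U)^{-1}.
$$
This matrix is positive semidefinite because $\langle\xi,\omega\rangle=\langle x,w\rangle$.

Reversing the signs of $\Sigma$ on a set $T$ replaces those rows of $I+\Sigma U$ by the corresponding rows of $A(I+\Sigma U)$. This multiplies the determinant by $\det A_{TT}$. Therefore $|\det A_{TT}|\le1$, and in particular $0\le a_{ii}\le1$. For $i\ne j$ write $a_{ij}=s+t$ and $a_{ji}=s-t$. Then
$$
s^2\le a_{ii}a_{jj}\le1,\qquad t^2\le a_{ii}a_{jj}-s^2+t^2\le1,
$$
so $|a_{ij}|\le2$. ∎

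## 3. Properties of failing parameters

We show that a small parameter can fail only when its square root is comparable to a quotient of two minors of $[M\ q]$.

For each $\alpha$ with $M_{\alpha\alpha}$ nonsingular, including the empty set, let $x^\alpha$ equal $-M_{\alpha\alpha}^{-1}q_\alpha$ on $\alpha$ and zero elsewhere. Put $w^\alpha=F(x^\alpha)$, which vanishes on $\alpha$. Let $\mathcal A$ be the set of nonzero numbers $\|x^\alpha\|_\infty$, and let $\mathcal B$ be the set of nonzero numbers $|w_j^\alpha|$. Then
$$
|\mathcal A|\le2^n-1,\qquad |\mathcal B|\le n2^{n-1}.
$$
By Cramer's rule and Schur's determinant formula, each element of either set is the absolute value of a quotient of two nonzero minors of $[M\ q]$.

**3.1 Theorem.** *If $x(\varepsilon)\ne0$, then the interval $[1/\sqrt n,\ 3\sqrt n]$ contains $a/\|x(\varepsilon)\|$ for some $a\in\mathcal A$, or $b/\rho(\varepsilon)$ for some $b\in\mathcal B$.*

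**Proof**

Write $x=x(\varepsilon)$ and $w=w(\varepsilon)$, and let $\sigma$ be the support of $x$. Then $w_\sigma=-\varepsilon x_\sigma$. Apply Lemma 2.6 to the graph of $M_{\sigma\sigma}/\varepsilon$, obtaining $\alpha\subseteq\sigma$ and $A$. Put $\beta=\sigma\setminus\alpha$.

Suppose $M_{\alpha\alpha}y_\alpha=0$ and $y_\beta=0$. The point of the graph above $y$ has $\xi=0$, hence $\omega=0$ and $y_\alpha=0$. Thus $M_{\alpha\alpha}$ is nonsingular.

The restriction of $(x-x^\alpha,\ (w-w^\alpha)/\varepsilon)$ to $\sigma$ lies in the graph. For this point,
$$
\xi=(-x_\alpha,x_\beta),\qquad \omega=-\xi-c,\qquad\text{where } c=(x^\alpha_\alpha,\ w^\alpha_\beta/\varepsilon).
$$
Hence $c=-(I+A)\xi$. Positive semidefiniteness gives $\|c\|\ge\|\xi\|=\|x\|$. Together with the bound on the entries of $A$, this yields
$$
\|x\|/\sqrt n\le\|c\|_\infty\le(1+2\sqrt n)\|x\|.
$$
Finally, either $\|c\|_\infty\in\mathcal A$ or $\varepsilon\|c\|_\infty\in\mathcal B$. ∎

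**3.2 Corollary.** *Put $\Lambda=5\sqrt{n/\delta}$. If $(M,q)\in\mathcal P_n$ and $\varepsilon\le\varepsilon_0$ fails, there is a quotient $f$ of two nonzero minors of $[M\ q]$ with*
$$
\Lambda^{-1}\sqrt\varepsilon\le|f|\le\Lambda\sqrt\varepsilon.
$$
*Moreover, $|f|\in\mathcal B$ or $1/|f|\in\mathcal A$.*

**Proof**

Combine Corollary 2.5 and Theorem 3.1 with the identities
$$
\frac{1/a}{\sqrt\varepsilon}=\frac{\|x(\varepsilon)\|}{a}\cdot\frac1{\sqrt{g(\varepsilon)}},\qquad
\frac b{\sqrt\varepsilon}=\frac b{\rho(\varepsilon)}\sqrt{g(\varepsilon)}. \qquad ∎
$$

## 4. Problems with prescribed failures

Theorem 3.1 of [Subramanian, 1985] says that the approximants $x_j,x_k$ at $\varepsilon_j,\varepsilon_k$ satisfy
$$
(\varepsilon_j-\varepsilon_k)(\|x_k\|^2-\|x_j\|^2)-(\varepsilon_j+\varepsilon_k)\|x_k-x_j\|^2\ge0.
$$
We wish to imitate the scalar curve $x=\varepsilon^{-1/2}$, whose gap is always one. On this curve the left side equals $2S_{jk}$, where
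$$
S_{jk}=\sqrt{\varepsilon_j/\varepsilon_k}+\sqrt{\varepsilon_k/\varepsilon_j}-2.
$$

**4.1 Definition.** *A set $\{\varepsilon_1,\dots,\varepsilon_N\}$ of positive numbers is $m$-representable if there are $y_k,v_k\in\Re^m_+$ such that*
$$
\langle y_j,v_k\rangle+\langle y_k,v_j\rangle=S_{jk}\qquad(1\le j,k\le N). \tag{4.2}
$$

The property passes to subsets and to larger $m$.

**4.3 Theorem.** *Let $E\subset(0,1]$ be $(n-2)$-representable and let $0<\eta<1$. There is $(M,q)\in\mathcal P_n$, with $M$ positive definite and all entries of $M$ and $q$ at most $100n/\eta^2$ in absolute value, such that*
$$
g(\varepsilon)>1-\eta\qquad\text{for all }\varepsilon\in E.
$$

**Proof**

Set
$$
s=16n/\eta^2,\qquad \mu_k=\varepsilon_k/s,\qquad r_k=\sqrt{(s+1)/\varepsilon_k}.
$$
Then $r_k^2\ge s+1$, $\mu_kr_k^2=1+1/s$, and
$$
S_{jk}=r_jr_k(1/r_j-1/r_k)^2\le r_jr_k/(s+1).
$$

We first balance the factors. For each component $i$, (4.2) shows that the product of $\max_k y_{k,i}/r_k$ and $\max_k v_{k,i}/r_k$ is at most $1/(s+1)$. If either maximum is zero, set that component to zero in both families. Otherwise multiply it by reciprocal constants in the two families so that the maxima agree. This preserves (4.2) and gives
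$$
\mu_ky_{k,i}^2\le1/s,\qquad \mu_kv_{k,i}^2\le1/s. \tag{4.4}
$$

Next we construct a matrix. Define vectors in $\Re^n$ by
$$
X_0=W_0=e_n,\qquad X_k=(r_k,y_k,0),\qquad W_k=(-1/r_k,v_k,0).
$$
Since $\langle y_k,v_k\rangle=0$, we have $\langle X_k-X_0,W_k-W_0\rangle=-1+1=0$. For $j,k\ge1$,
$$
\langle X_j-X_k,W_j-W_k\rangle=S_{jk}-S_{jk}=0.
$$
By polarization, $\langle x,w\rangle$ vanishes on the span $L$ of the pairs $(X_k-X_0,W_k-W_0)$.

Apply Lemma 2.6 to $L$. Interchanging a component of all the $y_k$ with the same component of all the $v_k$ preserves (4.2) and (4.4). Interchanging the last components of $X_k$ and $W_k$ changes nothing. We may therefore assume $\alpha\subseteq\{1\}$.

For arbitrary $\xi\in\Re^n$, let $(x,w)$ be the pair corresponding to $(\xi,A\xi)$, and put $x'=x+w_1e_1$. Whether or not $1\in\alpha$,
$$
x'_1=(1+a_{11})\xi_1+\sum_{j\ge2}a_{1j}\xi_j,\qquad x'_j=\xi_j\quad(j\ge2).
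$$
Thus $\xi\mapsto x'$ is invertible, and $w=M_0x'$ for some matrix $M_0$. This matrix is positive semidefinite, since
$$
\langle x',w\rangle=\langle\xi,A\xi\rangle+w_1^2\ge0.
$$
As a linear form in $x'$, $\xi_1$ has coefficients at most $2$ in absolute value. Now $w_1$ is $\xi_1$ or $x_1'-\xi_1$, and $w_i=(A\xi)_i$ for $i\ge2$. So the entries of $M_0$ are at most $6$ in absolute value.

Put $F_0(x)=e_n+M_0(x-e_n)$. By construction,
$$
F_0(Z_k)=W_k,\qquad\text{where } Z_k=(r_k-1/r_k,\ y_k,\ 0)\ge0.
$$

We now locate the approximant $\hat x_k$ of $F_0$ at $\mu_k$. The first component of $W_k+\mu_kZ_k$ is $(1-\varepsilon_k)/(sr_k)\ge0$, and the others are clearly nonnegative. By (4.4),
$$
\langle Z_k,W_k+\mu_kZ_k\rangle\le1/s+\mu_k\|y_k\|^2\le n/s.
$$
Lemma 2.4 gives $\sqrt{\mu_k}\,\|\hat x_k-Z_k\|\le\eta/4$. Also
$$
\sqrt{\mu_k}\,(r_k-1/r_k)\ge\sqrt{s/(s+1)}\ge1-\eta/4.
$$
Consequently
$$
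\mu_k\hat x_{k,1}^2\ge(1-\eta/2)^2>1-\eta. \tag{4.5}
$$

Finally let $F(x)=\sqrt s\,F_0(\sqrt s\,x)$. Its approximant at $\varepsilon_k$ is $\hat x_k/\sqrt s$, so $g(\varepsilon_k)=\mu_k\|\hat x_k\|^2>1-\eta$. The point $z=e_n/\sqrt s$ has $F(z)=\sqrt s\,e_n$ and satisfies (1.2). The entries of $M$ and $q$ are at most $\max\{6s,7\sqrt s\}=96n/\eta^2$ in absolute value.

To make $M$ positive definite, add $\tau(x-z)$ to $F$, with $\tau>0$. This leaves $F(z)$ unchanged. By strong monotonicity it moves $x(\varepsilon)$ by at most $\tau\|x(\varepsilon)-z\|/\varepsilon$. All the assertions therefore hold for small $\tau$. ∎

**Remark**

The test (1.1) allows cancellation among the products $x_iw_i$. None occurs at an approximant, where $g=\sum_i|x_iw_i|$. In this stronger measure, averaging does not repair the example $F_0$. Take a convex combination of the $\hat x_k$ and the feasible point $e_n$, with weight $t$ on the latter. Cauchy–Schwarz and (4.5) give $|x_1w_1|\ge(1-t)^2(1-\eta)$. Also $x_n\ge t$ and $w_n\ge t-\eta$. Hence $\sum_i|x_iw_i|\ge1/2-\eta$.

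It remains to find large representable sets. Part (a) below uses the folding device of [Ben-Tal & Nemirovski, 2001], applied to distance matrices in [Hrubeš, 2012]. Part (b) adapts the block method of [Shitov, 2014] and [Kwan, Sauermann & Zhao, 2022] to well separated points.

For (c) we use Theorem 1.3 of the latter paper: *a polygon with $N$ vertices on a circle has extension complexity at most $24\sqrt N$.* By [Yannakakis, 1991], the same number bounds the nonnegative rank of the matrix of slacks of its vertices in any finite system of valid linear inequalities. The *nonnegative rank* is the least inner dimension of a factorization into two nonnegative matrices.

**4.6 Proposition.** *Let $m\ge0$ and $p\ge1$ be integers.*

a) *A geometric progression of $2^m$ terms is $m$-representable.*

b) *A set of at most $3p^2$ positive numbers, any two of which differ by a factor of at least $9$, is $6p$-representable.*

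c) *Every set of at most $m^2/576$ positive numbers is $m$-representable.*

**Proof**

We prove (a) by induction, the case $m=0$ being trivial. Write $S_{jk}=2\cosh(t_j-t_k)-2$, where the $t_k$ form an arithmetic progression centered at zero. The distinct values of $|t_k|$ form an arithmetic progression of $2^{m-1}$ terms. Moreover,
$$
2\cosh(t-u)=2\cosh(|t|-|u|)+4\sinh(t_+)\sinh((-u)_+)+4\sinh(u_+)\sinh((-t)_+).
$$
Take the vectors supplied by induction for $|t_k|$. Appending $2\sinh((t_k)_+)$ to $y_k$ and $2\sinh((-t_k)_+)$ to $v_k$ gives (4.2).

For (b) and (c), put $r_k=\varepsilon_k^{-1/2}$, so that $S_{jk}=(r_j-r_k)^2/(r_jr_k)$. It suffices to bound the nonnegative rank of the matrix $((r_j-r_k)^2)$, since a nonnegative factorization $S_{jk}/2=\langle y_j,v_k\rangle$ gives (4.2).

In (b), enlarge the set to exactly $3p^2$ points, keeping consecutive ratios of the $r_k$ at least $3$. Divide them in increasing order into $p$ blocks of $3p$ points. Let $a_{b,i}$ be the $i$th point of block $b$, and let $l_b,u_b$ be the first and last points of that block. Define
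$$
\beta_{b,i}=\prod_{h\le b}\frac{2a_{h,i}}{l_h}.
$$
We claim that
$$
\frac{|r-a_{c,i}|}{\beta_{c,i}}\le\frac{|r-a_{b,i}|}{\beta_{b,i}}\qquad\text{for }l_c\le r\le u_c. \tag{4.7}
$$
Suppress the index $i$. If $b<c$, then $r-a_b\ge2r/3$ and $\beta_c/\beta_b\ge2a_c/l_c$. Hence
$$
|r-a_b|\,\beta_c/\beta_b\ge ra_c/l_c\ge\max\{r,a_c\}\ge|r-a_c|.
$$
If $b>c$, the inequalities $2a_h\le l_{h+1}$ give $\beta_b/\beta_c\le2a_b/l_{c+1}\le2a_b/(3u_c)$. Hence
$$
|r-a_c|\,\beta_b/\beta_c\le2a_b/3\le a_b-r.
$$
This proves (4.7).

Define $3p$ nonnegative functions on the point set by $\phi_i(r)=(r-a_{c,i})^2/\beta_{c,i}^2$ for $r$ in block $c$. The difference
$$
(r-a_{b,i})^2-\beta_{b,i}^2\phi_i(r)
$$
vanishes on block $b$. On any other block $c$ it is the product of the two functions
$$
|r-a_{b,i}|\pm(\beta_{b,i}/\beta_{c,i})(r-a_{c,i}).
$$
These are affine on $[l_c,u_c]$, and nonnegative there by (4.7). Their product is thus a nonnegative combination of $(r-l_c)^2$, $(r-l_c)(u_c-r)$ and $(u_c-r)^2$. Extend these three functions by zero to the other blocks. Together with the $\phi_i$ we obtain $6p$ nonnegative functions whose nonnegative combinations include every row of the matrix. This proves (b).

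For (c), sets with at most two elements are trivial. Otherwise consider the points $P_k=(r_k^2-1,\ 2r_k)/(r_k^2+1)$ on the unit circle. The inequalities $\langle P_j,\cdot\rangle\le1$ are valid for their convex hull, with slacks
$$
1-\langle P_j,P_k\rangle=\frac{2(r_j-r_k)^2}{(1+r_j^2)(1+r_k^2)}.
$$
Positive scaling of rows and columns preserves nonnegative rank, so the quoted theorem bounds the required rank by $24\sqrt N\le m$. ∎

## 5. Application to the choice of parameters

Let $N(n,\delta)$ be the least size of a set of positive numbers containing a successful parameter for every member of $\mathcal P_n$.

**5.1 Theorem.** *For $n\ge2$ and $0<\delta<1$,*
$$
\max\{1,\ (n-2)^2/576\}<N(n,\delta)\le n^2+n+1.
$$
*If $\delta<1/3$, then also $N(n,\delta)>3\lfloor(n-2)/6\rfloor^2$.*

**Proof**

We begin with the lower bounds. If $g(1)>\delta$, then $\rho(1)>\delta$, and every parameter above $1$ fails by Proposition 2.2. We may therefore replace all such parameters by $1$. It then suffices to make $g>\delta$ on a given set $E\subset(0,1]$.

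If $E$ has one element, or at most $(n-2)^2/576$ elements, use Proposition 4.6(a) or (c), and Theorem 4.3 with $\eta=1-\delta$.

Suppose $\delta<1/3$ and $|E|\le3\lfloor(n-2)/6\rfloor^2$. Each element of $E$ is within a factor $3$ of some $9^{-j}$ with $j\ge0$. Apply Proposition 4.6(b) and Theorem 4.3 to these powers, with $\eta=1-3\delta$. Then (2.3) gives $g>\delta$ on $E$.

For the upper bound put $N=n^2+n+1$, and regard the entries of $[M\ q]$ as $N-1$ indeterminates. Any $N$ quotients of minors are algebraically dependent. For each of the finitely many $N$-tuples of quotients, fix a nonzero polynomial $\Phi$ that vanishes identically on it. Let the integer $d\ge2$ exceed the total degrees of all these polynomials, and take
$$
\varepsilon_k=\tau^{2d^{k-1}}\qquad(k=1,\dots,N),
$$
where $0<\tau\le\sqrt{\varepsilon_0}$.

Suppose all these parameters fail for some member of $\mathcal P_n$. Corollary 3.2 supplies quotients $f_k$, with nonzero denominators, such that $|f_k|$ is within a factor $\Lambda$ of $\tau^{d^{k-1}}$. They satisfy $\Phi(f_1,\dots,f_N)=0$ for the corresponding $\Phi$.

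A monomial $\prod_k f_k^{\nu_k}$ of $\Phi$ has absolute value within a factor $\Lambda^d$ of $\tau^{\sum_k\nu_kd^{k-1}}$. Since $\nu_k<d$, distinct monomials give distinct exponents. For small $\tau$, the term of least exponent therefore exceeds all the others together in absolute value, which is a contradiction. There are only finitely many $\Phi$, so $\tau$ can be chosen in terms of $n$ and $\delta$ alone. ∎

**Remark**

Rapidly varying numbers are a familiar substitute for algebraically independent ones; see [Koiran, 1997]. A related count of parameters gives the lower bound for extensions of generic polygons in [Fiorini, Rothvoß & Tiwary, 2012]. Corollary 3.2 is what makes such a count available here.

We next ask how small a parameter may have to be. Define
$$
\varepsilon^*(n,\delta)=\inf_{(M,q)\in\mathcal P_n}\ \sup\{\varepsilon:\varepsilon\text{ succeeds for }(M,q)\}.
$$

**5.2 Theorem.** *For $n\ge2$ and $0<\delta<1$, with $c_n=(6n)^{-(n+2)2^n}$,*
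$$
c_n\,\delta^{2^{n+1}+1}\le\varepsilon^*(n,\delta)\le\delta^{2^{n-1}+1}.
$$
*If $\delta<1/2$, there is a positive definite member of $\mathcal P_n$, with entries at most $400n$ in absolute value, for which every $\varepsilon\ge(2\delta)^{2^{n-1}+1}$ fails.*

**Proof**

Let $\delta<\gamma<1$. Apply Proposition 4.6(a) and Theorem 4.3 with
$$
E=\{\gamma^{2k}:1\le k\le2^{n-2}\},\qquad \eta=1-\delta/\gamma.
$$
Then $g>\delta/\gamma$ on $E$. By (2.3), $g>\delta$ throughout $[\gamma^{2^{n-1}+1},\gamma]$. Also $\rho(\gamma^2)^2>\gamma\delta>\delta^2$, so every larger parameter fails too. Letting $\gamma\downarrow\delta$ proves the upper bound. Taking $\gamma=2\delta$ proves the last assertion.

For the lower bound, suppose all parameters in $[\mu,\varepsilon_0]$ fail, where $0<\mu\le\varepsilon_0$. On this interval $\delta\le g\le2$ and $\rho=g/\|x\|$. By Theorem 3.1 and the continuity of $\rho$, the interval $[\rho(\mu),\rho(\varepsilon_0)]$ is covered by
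$$
\left[\frac{\delta}{a\sqrt n},\frac{6\sqrt n}{a}\right]\quad(a\in\mathcal A),\qquad
\left[\frac b{3\sqrt n},\ b\sqrt n\right]\quad(b\in\mathcal B).
$$
Comparing logarithmic lengths gives
$$
\rho(\varepsilon_0)/\rho(\mu)\le(6n/\delta)^{2^n-1}(3n)^{n2^{n-1}}.
$$
Since $\rho(\varepsilon_0)^2\ge\delta^3/8$ and $\rho(\mu)^2\le2\mu$,
$$
\mu\ge\frac{\delta^3}{16}\left(\frac\delta{6n}\right)^{2^{n+1}-2}(3n)^{-n2^n}>c_n\delta^{2^{n+1}+1}.
$$
Hence $[c_n\delta^{2^{n+1}+1},\varepsilon_0]$ always contains a successful parameter. ∎

Two simple schedules behave very differently.

**5.3 Theorem.** *Let $n\ge2$ and $0<\delta<1$.*

a) *Let $\varepsilon_k=\varepsilon_1\theta^{k-1}$, with $0<\varepsilon_1\le1$ and $0<\theta<1$. For some member of $\mathcal P_n$ the first $2^{n-2}$ terms fail. For every member at most $O(2^n n\log n)$ terms fail, with a constant depending only on $\theta$ and $\delta$.*

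b) *Let $\varepsilon_k=(\delta/2)^{2^k}$ for $k\ge1$. For every member of $\mathcal P_n$ one of the first $O(n^2\log n)$ terms succeeds, with an absolute constant.*

**Proof**

The first assertion of (a) follows from Proposition 4.6(a) and Theorem 4.3. By Corollary 3.2, the failing parameters not exceeding $\varepsilon_0$ lie in at most $(n+2)2^{n-1}$ intervals, each with endpoint ratio $\Lambda^4$. Each interval contains at most $1+4\log\Lambda/\log(1/\theta)$ terms. The number of terms above $\varepsilon_0$ is bounded in terms of $\theta$ and $\delta$. This proves (a).

For (b), put $D=n^2+n$ and choose $N=O(n^2\log n)$ with $N\ge n^2$ and $2^N>(N+1)^{D+2}$. We first show that any $N$ quotients of minors $f_k=P_k/Q_k$ satisfy an identity
$$
\sum_{T\subseteq\{1,\dots,N\}}c_T\prod_{k\in T}f_k=0,\qquad c_T\in\{-1,0,1\}\text{ not all zero}.
$$
Consider the $2^N$ polynomials $G_T=\prod_{k\in T}P_k\prod_{k\notin T}Q_k$. The sum of any subfamily has degree at most $N$ in each of the $D$ indeterminates. Its coefficients are integers of absolute value at most $(2\cdot n!)^N\le2^{N^2}$. So there are at most $2^{(N+1)^{D+2}}$ possible sums, while there are $2^{2^N}$ subfamilies. Two subfamilies have the same sum. Subtracting and dividing by $\prod_kQ_k$ gives the identity.

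Choose an integer $h=O(\log n)$ with $2^h\ge N\log_2(75n)$. Then
$$
\tau:=(\delta/2)^{2^h}\le\left(\frac{\delta}{75n}\right)^N\le\Lambda^{-2N}/3,\qquad \sqrt{\varepsilon_{h+k}}=\tau^{2^{k-1}}.
$$
In particular $\varepsilon_{h+1}\le\varepsilon_0$. Suppose $\varepsilon_{h+1},\dots,\varepsilon_{h+N}$ all fail, and take the quotients $f_k$ from Corollary 3.2. The absolute values of the products $\prod_{k\in T}f_k$ are within a factor $\Lambda^N$ of distinct integer powers of $\tau$. If $e$ is the least exponent with $c_T\ne0$, the identity implies
$$
\Lambda^{-N}\tau^e\le\Lambda^N\tau^{e+1}/(1-\tau).
$$
This contradicts the bound on $\tau$. ∎

**Remark**

For fixed $\delta$, the growth with $n$ requires nonsymmetric matrices. If $M$ is symmetric, put $\psi(x)=\frac12\langle x,Mx\rangle+\langle q,x\rangle$ and
$$
V(\varepsilon)=\min_{x\ge0}\{\psi(x)+\tfrac12\varepsilon\|x\|^2\}.
$$
The minimizer is $x(\varepsilon)$, so $V(\varepsilon)-V(\varepsilon/2)\ge g(\varepsilon)/4$. Convexity and (1.2) give $\psi(z)-1\le V(\varepsilon)\le\psi(z)+1/2$ for $\varepsilon\le1$. Thus $\sum_{k\ge0}g(2^{-k})\le6$, and halving succeeds within $O(1/\delta)$ steps in every dimension.

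Finally we allow the parameters to depend on earlier results. An *adaptive rule* is a deterministic rule that is given $n$, $\delta$, a feasible point $z$ satisfying (1.2), and $F(z)$. After each trial it learns $x(\varepsilon)$ and $w(\varepsilon)$. It has no other access to the data, and only trials are counted.

**5.4 Theorem.** *For $n\ge2$ and $0<\delta<1$, some adaptive rule with decreasing parameters succeeds within $n+1$ trials on all of $\mathcal P_n$. Every adaptive rule needs at least $n/2$ trials in the worst case, and at least $n$ if its parameters decrease.*

**Proof**

Let $H$ be the affine hull of $z$ and the approximants seen so far. The map $F$ is known on $H$. Select any member of $\mathcal P_n$ agreeing with $F$ there. It is solvable, so by Proposition 2.2 all sufficiently small parameters succeed for it. Try one that is smaller than all earlier parameters.

If the true approximant lies in $H$, then by uniqueness it is also the approximant of the selected problem, with the same $w$, and the trial succeeds. Each failure therefore increases $\dim H$. This can happen at most $n$ times.

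For the lower bounds we may assume that no parameter is repeated. Announce $z=F(z)=e_n$. The functions $\sqrt2e^{-\varepsilon_kt}$ are linearly independent in $L^2(0,\infty)$. For $N$ trials, let $u_k\in\Re^N$ be the coordinate vector of the $k$th function in the Gram–Schmidt basis. It depends only on $\varepsilon_1,\dots,\varepsilon_k$, and
$$
\langle u_j,u_k\rangle=2/(\varepsilon_j+\varepsilon_k).
$$
For $i\le k$, the component $u_{k,i}$ has the sign of the minor of this Cauchy matrix with rows $1,\dots,i$ and columns $1,\dots,i-1,k$. By Cauchy's determinant formula, that minor is positive when the parameters decrease.

In the decreasing case take $N=n-1$ and answer the $k$th trial with
$$
x_k=(u_k,0),\qquad w_k=-\varepsilon_kx_k.
$$
In general take $N=\lfloor(n-1)/2\rfloor$ and answer, padding with zeros,
$$
x_k=((u_k)_+,\ (-u_k)_+,\ 0),\qquad w_k=(-\varepsilon_ku_k,\ \varepsilon_ku_k,\ 0).
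$$
In both cases $x_k$ and $w_k+\varepsilon_kx_k$ are nonnegative and orthogonal, and $\langle x_j,w_k\rangle=-2\varepsilon_k/(\varepsilon_j+\varepsilon_k)$. In particular every gap equals one.

It remains to produce a problem with these answers. The vectors $x_k-z$ are linearly independent, so $x_k-z\mapsto w_k-e_n$ defines a linear map $T$ on their span. The formula for $\langle x_j,w_k\rangle$ gives
$$
\langle x_j-z,w_k-e_n\rangle+\langle x_k-z,w_j-e_n\rangle=0,
$$
so $\langle u,Tu\rangle=0$ on that span. If $\Pi$ is the orthogonal projection onto it, then
$$
M=T\Pi-(T\Pi)^{\mathsf T}(I-\Pi)
$$
is skew-symmetric and extends $T$. The map $F(x)=e_n+M(x-z)$ defines a member of $\mathcal P_n$ on which the first $N$ trials fail. ∎

**Remark**

We have not determined the leading constant in Theorem 5.1, the exact exponent in Theorem 5.2, or whether the logarithm in Theorem 5.3(b) is necessary.

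## BIBLIOGRAPHY

1. Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* **2**, pp 140–178.

2. Bauschke, H. H., Singh, S. and Wang, X. (2022). On Carlier's inequality, arXiv:2206.14872.

3. Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* **26**, pp 193–205.

4. Eaves, B. C. (1971). The linear complementarity problem, *Management Science* **17**, pp 612–634.

5. Fiorini, S., Rothvoß, T. and Tiwary, H. R. (2012). Extended formulations for polygons, *Discrete & Computational Geometry* **48**, pp 658–668.

6. Friedlander, M. P. and Tseng, P. (2007). Exact regularization of convex programs, *SIAM Journal on Optimization* **18**, pp 1326–1350.

7. Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths, *Journal of Computational Geometry* **3**, pp 168–195.

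8. González-Sanz, A. and Nutz, M. (2024). Quantitative convergence of quadratically regularized linear programs, arXiv:2408.04088.

9. Hrubeš, P. (2012). On the nonnegative rank of distance matrices, *Information Processing Letters* **112**, pp 457–461.

10. Koiran, P. (1997). Elimination of constants from machines over algebraically closed fields, *Journal of Complexity* **13**, pp 65–82.

11. Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes, *Transactions of the American Mathematical Society* **375**; arXiv:2006.08836.

12. Le, B. K. (2023). R-continuity with applications to convergence analysis of Tikhonov regularization and DC programming, arXiv:2311.13096.

13. Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path, arXiv:1205.0079.

14. Mehrmann, V. and Poloni, F. (2012). Doubling algorithms with permuted Lagrangian graph bases, *SIAM Journal on Matrix Analysis and Applications* **33**, pp 780–805.

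15. Shitov, Y. (2014). Sublinear extensions of polygons, arXiv:1412.0728v1.

16. Subramanian, P. K. (1985). A note on least two norm solutions of monotone complementarity problems, Technical Summary Report 2844, Mathematics Research Center, University of Wisconsin–Madison.

17. Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* **43**, pp 441–466.
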